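# SHARP CONDITIONS ON SLOWLY VARYING TIMES FOR DETECTING INCONSISTENCY IN A HYBRID METHOD FOR VARIATIONAL INEQUALITIES AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buong's hybrid method converges strongly to a common solution of a monotone Lipschitz variational inequality and the fixed point problem of a nonexpansive semigroup, provided that such a solution exists. We determine when this hypothesis can be replaced by boundedness of the iterates, for positive sampling times $s_k$ with $s_{k+1}-s_k\to0$. The replacement is valid for all admissible step sizes if and only if, for some $\delta>0$ and every $\eta\in(0,\delta)$, the reciprocal lengths of the crossings of $(\eta,\delta)$ by $\{s_k\}$ have infinite sum. For step sizes with square-summable increments, it is valid if and only if $\{s_k\}$ has infinite quadratic variation in every neighbourhood of zero. The two conditions are different. For every sequence violating one of them we construct an inconsistent problem with bounded iterates, in infinite dimension for the first condition and in the plane for the second.

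AMS Mathematics Subject Classification: 47H09, 47H20, 47J20, 47J25.

Key words and phrases: hybrid method, extragradient method, nonexpansive semigroup, inconsistent problem, quadratic variation.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The mapping $A:C\to H$ is monotone and $L$-Lipschitz, and
$$\Omega_A=\{x\in C:\langle Ax,p-x\rangle\ge0\ \text{ for all }p\in C\}.$$
A *nonexpansive semigroup* is a family of nonexpansive mappings $T(s):C\to C$, $s\ge0$, such that $T(0)=I$, $T(s+s')=T(s)T(s')$, and each orbit $s\mapsto T(s)x$ is continuous on $[0,\infty)$. We write $F(T(s))$ for the fixed point set of $T(s)$ and put $\mathcal F=\bigcap_{s>0}F(T(s))$. The problem is to find a point of
$$S=\mathcal F\cap\Omega_A .$$

Hybrid methods go back to Haugazeau [6]. Solodov and Svaiter [14] applied the idea to maximal monotone operators, and Nakajo and Takahashi [11] to nonexpansive mappings and integral means of semigroups. Nadezhkina and Takahashi [10] combined it with Korpelevich's extragradient step [7]. Saejung [13] showed that the integral means can be replaced by single values $T(s_k)$ when
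$$\liminf_k s_k=0,\qquad \limsup_k s_k>0,\qquad \lim_k(s_{k+1}-s_k)=0. \tag{1.1}$$

Fix $L>0$, $0<a<b<1/L$ and $0<c\le1$. For parameters $s_k>0$, $\lambda_k\in[a,b]$ and $\mu_k\in[c,1]$, Buong [4] studied the method
$$\begin{aligned}
&x_0\in H,\qquad y_k=P_C(x_k-\lambda_kAP_Cx_k),\qquad t_k=P_C(x_k-\lambda_kAy_k),\\
&z_k=x_k-\mu_k\,(x_k-T(s_k)t_k),\\
&H_k=\{z\in H:\|z_k-z\|\le\|x_k-z\|\},\\
&W_k=\{z\in H:\langle x_k-x_0,z-x_k\rangle\ge0\},\\
&x_{k+1}=P_{H_k\cap W_k}x_0 .
\end{aligned}\tag{1.2}$$
By [4, Theorem 2.5], if (1.1) holds and $S\ne\emptyset$, then $x_k\to P_Sx_0$. (Continuity of orbits at $s=0$ is not listed in the definition in [4], but it is used in the proof there.)

The hypothesis $S\neq\emptyset$ is a real restriction. It can fail even for compact $C$, when $\mathcal F$ and $\Omega_A$ are both nonempty. Several hybrid methods need no hypothesis of this kind. The iterates in [14] are unbounded when there is no solution. Bauschke and Combettes [3, Theorem 4.2] proved, for what they call coherent sequences of operators, that Haugazeau's method either converges to the nearest solution or, if there is none, stops or escapes to infinity. Related results are in [1, 2]. Chancelier [5] verified coherence for compositions of semigroups under (1.1), but his argument assumes a common fixed point. These results therefore do not describe (1.2) when $S=\emptyset$.

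We say that a run of (1.2) *stops* if some $H_k\cap W_k$ is empty. It is *bounded* if it never stops and $\{x_k\}$ is bounded. We call the parameters $\{s_k\},\{\lambda_k\},\{\mu_k\}$ *reliable* if, for all $H,C,A,T,x_0$ as above, one of the following occurs:

(T1) $S\ne\emptyset$ and $x_k\to P_Sx_0$ strongly;

(T2) $S=\emptyset$ and the run stops;

(T3) $S=\emptyset$ and $\|x_k\|\to\infty$.

We ask for which parameters the theorem of [4] can be strengthened to this trichotomy. Condition (1.1) turns out to be insufficient.

Let $0<\eta<\delta$. A *crossing* of $(\eta,\delta)$ is an interval of indices $[m,n]$ such that one of $s_m,s_n$ is at most $\eta$, the other is at least $\delta$, and $\eta<s_k<\delta$ for $m<k<n$. The ranges $m\le k<n$ of distinct crossings are disjoint. Put
$$\Gamma(\eta,\delta)=\sum_{\text{crossings }[m,n]}\frac1{n-m}.$$
This is the usual discrete capacity between the index sets $\{k:s_k\le\eta\}$ and $\{k:s_k\ge\delta\}$. Our two conditions are
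$$\text{there is }\delta>0\text{ such that }\Gamma(\eta,\delta)=\infty\text{ for every }\eta\in(0,\delta), \tag{C}$$
$$\sum_{k:\ s_k<\delta}(s_{k+1}-s_k)^2=\infty\quad\text{for every }\delta>0. \tag{Q}$$

Assume that $s_{k+1}-s_k\to0$. In Section 2 we prove that the parameters are reliable for every choice of $\{\lambda_k\}$ and $\{\mu_k\}$ exactly when (C) holds. If $\sum(\lambda_{k+1}-\lambda_k)^2<\infty$, they are reliable exactly when (Q) holds. The main construction is an infinite-dimensional problem in which step sizes from the fixed interval $[a,b]$, however short, compensate for changes of $s_k$ by arbitrarily large factors. Section 3 treats explicit sequences, separates (C) from (Q), and gives a modified cut for which (1.1) is enough.

## 2. Main results

We use three classical facts.

**Lemma 2.1.**

(i) [12] *If $u_k\rightharpoonup u$ in $H$ and $v\ne u$, then $\limsup\|u_k-u\|<\limsup\|u_k-v\|$.*

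(ii) [9] *A point $x\in C$ lies in $\Omega_A$ if and only if $\langle Ap,p-x\rangle\ge0$ for all $p\in C$. In particular, $\Omega_A$ is closed and convex.*

(iii) (Kirszbraun's theorem [16]) *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

The next two lemmas contain the standard estimates for extragradient and hybrid steps (compare [3, 4, 10]), in a form that does not presuppose a solution. Put
$$\kappa=1-b^2L^2,\qquad R(x)=\|x-P_C(x-aAP_Cx)\| .$$
The function $R$ is $3$-Lipschitz on $H$.

**Lemma 2.2.** *Whenever $x_k$ is defined,*
$$R(x_k)\le\|x_k-y_k\|\le\tfrac ba R(x_k),\qquad \|y_k-t_k\|\le\|x_k-y_k\|, \tag{2.1}$$
*and for every $p\in C$,*
$$\|t_k-p\|^2\le\|x_k-p\|^2-\kappa\|x_k-y_k\|^2+2\lambda_k\langle Ap,p-y_k\rangle. \tag{2.2}$$

*Proof.* We omit the index $k$. Let $g=AP_Cx$, $d=x-P_C(x-ag)$ and $d'=x-y$. The projection inequalities give $\langle d-ag,d-d'\rangle\le0$ and $\langle d'-\lambda g,d'-d\rangle\le0$. Eliminating $g$, we get $\langle\lambda d-ad',d-d'\rangle\le0$, and hence
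$$(\|d\|-\|d'\|)(\lambda\|d\|-a\|d'\|)\le0.$$
Thus $\|d\|\le\|d'\|\le(\lambda/a)\|d\|$. Since $y\in C$, we have $\|g-Ay\|\le L\|x-y\|$, which gives the rest of (2.1).

By the projection inequality for $t$ and the monotonicity of $A$,
$$\begin{aligned}\|t-p\|^2&\le\|x-p\|^2-\|x-t\|^2+2\lambda\langle Ay,p-t\rangle\\
&\le\|x-p\|^2-\|x-y\|^2-\|y-t\|^2+2\langle x-\lambda Ay-y,t-y\rangle+2\lambda\langle Ap,p-y\rangle .\end{aligned}$$
Since $\langle x-\lambda g-y,t-y\rangle\le0$, we have
$$2\langle x-\lambda Ay-y,t-y\rangle\le2bL\|x-y\|\,\|t-y\|\le b^2L^2\|x-y\|^2+\|t-y\|^2 .$$
This proves (2.2). ∎

**Lemma 2.3.** *The sequence $\|x_k-x_0\|$ is nondecreasing, and if $S\ne\emptyset$, the run is bounded. For a bounded run,*
$$\sum_k\|x_{k+1}-x_k\|^2<\infty,\qquad\sum_k\|x_k-T(s_k)t_k\|^2<\infty. \tag{2.3}$$
*For such a run, let $B$ be the closed ball with centre $x_0$ and radius $\lim\|x_k-x_0\|$. If $S\cap B\neq\emptyset$, then (T1) holds.*

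*Proof.* For $z\in W_k$,
$$\|z-x_k\|^2\le\|z-x_0\|^2-\|x_k-x_0\|^2. \tag{2.4}$$
Taking $z=x_{k+1}$ gives the monotonicity and the first sum. Since $x_{k+1}\in H_k$,
$$c\|x_k-T(s_k)t_k\|\le\|x_k-z_k\|\le2\|x_{k+1}-x_k\|,$$
which gives the second sum. For $p\in S$, convexity and (2.2) yield
$$\|z_k-p\|^2\le\|x_k-p\|^2-\mu_k\kappa\|x_k-y_k\|^2, \tag{2.5}$$
so $S\subset H_k$. As $W_0=H$ and $H_k\cap W_k\subset W_{k+1}$, induction gives $S\subset H_k\cap W_k$ for all $k$. The remaining assertions follow from (2.4) with $z=P_Sx_0$. ∎

To prove reliability, it is therefore enough to show that $S\cap B\ne\emptyset$ for every bounded run.

**Lemma 2.4.** *Consider a bounded run, and take limits along an infinite set of indices.*

(i) *If $s_k\to0$, then $R(x_k)\to0$.*

(ii) *If $R(x_k)\to0$, $s_k\to h\in[0,\infty)$ and $x_k\rightharpoonup x$, then $x\in\Omega_A\cap F(T(h))\cap B$.*

*Proof.* By (2.1), the sequences $\{y_k\}$ and $\{t_k\}$ are bounded.

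(i) It suffices to treat subsequences along which $y_k\rightharpoonup p\in C$. By (2.3),
$$\|x_k-p\|\le\|x_k-T(s_k)t_k\|+\|t_k-p\|+\|T(s_k)p-p\|=\|t_k-p\|+o(1).$$
Also $\langle Ap,p-y_k\rangle\to0$. Hence (2.2) gives $\|x_k-y_k\|\to0$, and (2.1) applies.

(ii) Clearly $x\in B$. By (2.1), $y_k-x_k\to0$ and $t_k-x_k\to0$, so $x\in C$. Dividing (2.2) by $2\lambda_k$ and passing to the limit gives $\langle Ap,p-x\rangle\ge0$ for all $p\in C$. Thus $x\in\Omega_A$. Finally,
$$\|t_k-T(h)x\|\le\|t_k-T(s_k)t_k\|+\|t_k-x\|+\|T(s_k)x-T(h)x\|=\|t_k-x\|+o(1),$$
and Lemma 2.1(i) gives $T(h)x=x$. ∎

Both counterexamples rest on the next lemma. It says that, with one extra dimension, the hybrid iteration can follow a moving target of finite quadratic variation and remain bounded.

**Lemma 2.5.** *Let $G$ be a real Hilbert space, let $q\in[0,1)$, and let $\{p_k\}\subset G$ be bounded with $\sum\|p_{k+1}-p_k\|^2<\infty$. Suppose that $U_k:G\to G$ satisfy*
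$$\|U_kX-p_k\|\le q\|X-p_k\|\qquad(X\in G).$$
*In $H=G\times\mathbb R$, start from $x_0=0$, write $x_k=(X_k,\xi_k)$, put*
$$z_k=(1-\mu_k)x_k+\mu_k\,(U_kX_k,\max\{\xi_k,1\}),\qquad\mu_k\in[c,1],$$
*and define $H_k,W_k,x_{k+1}$ as in (1.2). Then the run is bounded.*

*Proof.* Put $e=(0,1)$, $v_k=(x_k-z_k)/2$ and $r_k=\|x_k\|$. Then
$$H_k=\{z:\langle v_k,x_k-z\rangle\ge\|v_k\|^2\},\qquad W_k=\{z:\langle x_k,z\rangle\ge r_k^2\},$$
and $\langle v_k,e\rangle=-\tfrac{\mu_k}2\max\{1-\xi_k,0\}\le0$.

*Step 1: the run never stops.* If $x_{k+1}$ exists, the multiplier rule gives $x_{k+1}=\alpha x_k-\beta v_k$ with $\alpha,\beta\ge0$. If $v_k\ne0$, then $\beta>0$, since otherwise $x_{k+1}=P_{W_k}0=x_k\notin H_k$. Hence all $\xi_k$ are nonnegative, and $\xi_k=0$ implies $\xi_{k+1}>0$. For large $\zeta$, the set $H_k\cap W_k$ contains $z_k+\zeta e$ if $\xi_k>0$, and it contains $x_k+\zeta e$ if $\xi_k=0$.

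The sequence $\{r_k\}$ is nondecreasing. Suppose from now on that $r_k\to\infty$. Put $M=\sup\|p_k\|$ and $M_1=2M/(1-q)$.

*Step 2: $\|X_k\|\le M_1$ for infinitely many $k$.* Otherwise, choose $j$ such that $\xi_j>0$ and $\|X_k\|>M_1$ for all $k\ge j$. Choose $\zeta\ge1$ with $\zeta e\in W_j$. For $k\ge j$,
$$\|U_kX_k\|\le q\|X_k\|+2M\le\|X_k\|,\qquad|\max\{\xi_k,1\}-\zeta|\le|\xi_k-\zeta|,$$
so $\zeta e\in H_k$. By induction, $\zeta e\in W_k$ for all $k\ge j$. This gives $r_k\le\zeta$, a contradiction.

*Step 3: the iterates follow the target.* Put
$$\sigma=\frac{c(1-q)}4,\qquad D=M_1+M+\frac{2M}\sigma,\qquad d_k=\|X_k-p_k\|.$$
We claim that, for every sufficiently large $k$ with $d_k\le D$,
$$d_{k+1}\le(1-\sigma)d_k+\|p_{k+1}-p_k\|,\qquad r_{k+1}^2-r_k^2\le2d_k^2. \tag{2.6}$$
For such $k$ we have $\|X_k\|\le D+M$, and so $\xi_k\ge1$. Therefore $v_k=(V_k,0)$ with $V_k=\frac{\mu_k}2(X_k-U_kX_k)$, and
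$$\|v_k\|\le d_k,\qquad\|X_k-V_k-p_k\|\le(1-2\sigma)d_k. \tag{2.7}$$
If $v_k=0$, then $x_{k+1}=x_k$ and (2.6) follows. Otherwise let $\theta=\langle v_k,x_k\rangle/(\|v_k\|r_k)$, so that $|\theta|\le(D+M)/r_k$. The point
$$x_k-\frac1{1-\theta^2}\Big(v_k-\frac{\theta\|v_k\|}{r_k}\,x_k\Big)$$
lies on the boundaries of both $H_k$ and $W_k$. For large $k$ it has the form $\alpha x_k-\beta v_k$ with $\alpha,\beta>0$, so it equals $x_{k+1}$. Consequently $x_{k+1}-x_k\perp x_k$ and, for large $k$,
$$\|x_{k+1}-(x_k-v_k)\|\le\frac{\theta^2+|\theta|}{1-\theta^2}\,\|v_k\|\le\sigma d_k .$$
Together with (2.7) and $(1+\sigma)^2\le2$, this proves (2.6).

By Step 2, $d_k\le D$ for arbitrarily large $k$. For such $k$, (2.6) gives $d_{k+1}\le(1-\sigma)D+2M\le D$. Hence (2.6) holds for all large $k$. By convexity,
$$d_{k+1}^2\le(1-\sigma)d_k^2+\sigma^{-1}\|p_{k+1}-p_k\|^2,$$
so $\sum d_k^2<\infty$. The second inequality in (2.6) now contradicts $r_k\to\infty$. ∎

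We next construct a problem in which a suitable step size cancels the effect of the sampling time. We write $e_j$, $j\ge1$, for the unit vectors of $\ell^2$ and $X^{(j)}$ for the coordinates of $X$.

**Lemma 2.6.** *Let $0<\gamma_-<\gamma_+<1/4$, and let $\tau_1,\tau_2,\dots$ be positive numbers with $\tau_{i+1}\le\tau_i/20$. There exist*

- *a vector $w=(w_j)\in\ell^2$ with positive coordinates,*
- *a nonexpansive semigroup $T_0$ on $\ell^2$ whose only common fixed point is $w$,*
- *a $\frac12$-Lipschitz mapping $N:\ell^2\to\ell^2$ with $N(0)=0$,*

*with the following property. Put $\Phi=I+N$, $E_\gamma X=X-\gamma\Phi(X-\gamma\Phi X)$ and*
$$\Sigma_i=\Big\{\theta w_ie_i+\sum_{j>i}w_je_j:\ 0\le\theta\le1\Big\}.$$
*For every $i\geq1$, $X\in\Sigma_i$ and $s\in[\tau_{i+1},\tau_i]$, there is $\gamma\in[\gamma_-,\gamma_+]$ such that $T_0(s)E_\gamma X=X$.*

*Proof.* *Step 1: the constants and the semigroup.* Let $K=1/\gamma_->4$. Take an integer $m$ with $\sqrt{m-1}\ge22K$, and put $\Delta=(\gamma_+-\gamma_-)/(2m)$, so that $\Delta\le\gamma_-$. Take $\rho\in(0,1)$ so close to $1$ that
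$$\rho^m\ge\frac12,\qquad\Theta:=\frac\rho{\sqrt{1-\rho^2}}\ge\frac{16K}\Delta .$$
Put $w_j=\rho^j$ and $\nu_j=w_j/\tau_j$. Then $(\sum_{j>i}w_j^2)^{1/2}=\Theta w_i$ and $\nu_{j+1}\ge10\nu_j$. Hence the vectors
$$g_i=\sum_{j<i}\frac{\nu_j}{\nu_i}\,e_j$$
satisfy $\|g_i\|\le1/9$.

Let $T_0(s)$ move the $j$th coordinate of $X$ towards $w_j$ by the amount $\min\{s\nu_j,|X^{(j)}-w_j|\}$. These mappings are nonexpansive and form a semigroup. Its orbits are continuous by dominated convergence, and $w$ is its only common fixed point.

*Step 2: a family of separated sets.* If $i$ has remainder $r\in\{0,\dots,m-1\}$ modulo $m$, put
$$J_i=[\gamma_-+2r\Delta,\ \gamma_-+(2r+1)\Delta],\qquad\Pi_i=\{(1-\gamma)X:\gamma\in J_i,\ X\in\Sigma_i\}.$$
Let $\Sigma=\bigcup_n\Sigma_n$. We claim that
$$\|Y-Y'\|\ge8Kw_i\qquad\text{for }Y\in\Pi_i,\quad Y'\in\Sigma\cup\bigcup_{n>i}\Pi_n. \tag{2.8}$$
Write $Y=(1-\gamma)X$ as in the definition of $\Pi_i$. Write $Y'=(1-\gamma')X'$ with $X'\in\Sigma_n$, where either $\gamma'=0$, or $n>i$ and $\gamma'\in J_n$.

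If $n\ge i+m$, then the coordinates with $i<j<i+m$ vanish for $Y'$ and are at least $\frac38w_i$ for $Y$. Hence $\|Y-Y'\|\ge\frac38\sqrt{m-1}\,w_i\ge8Kw_i$.

If $n<i+m$, then $|\gamma-\gamma'|\ge\Delta$. The coordinates with $j>i+m$ give $\|Y-Y'\|\ge\Delta\Theta w_{i+m}\ge8Kw_i$. This proves (2.8).

*Step 3: the mapping $N$.* Let $\psi_i$ be the increasing affine map of $J_i$ onto $[-K,K]$. Put $N=0$ on $\Sigma$. For $Y=(1-\gamma)X\in\Pi_i$, put
$$N(Y)=\psi_i(\gamma)w_ie_i+\big(Y^{(i)}+\psi_i(\gamma)w_i\big)g_i. \tag{2.9}$$
This is well defined, since the sets are disjoint by (2.8) and $\gamma$ is determined by $Y^{(i+1)}$.

On $\Pi_i$ we have $\|N(Y)\|\le Kw_i+(1+K)w_i/9\le2Kw_i$. For a pair as in (2.8), it follows that
$$\|N(Y)-N(Y')\|\le4Kw_i\le\tfrac12\|Y-Y'\|.$$
Now let $Y,Y'\in\Pi_i$ have parameters $\gamma,\gamma'$. The coordinates with $j>i$ give $\|Y-Y'\|\ge|\gamma-\gamma'|\Theta w_i$. Therefore
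$$|\psi_i(\gamma)-\psi_i(\gamma')|\,w_i\le\frac{2K}{\Delta\Theta}\|Y-Y'\|\le\frac18\|Y-Y'\|,$$
and so
$$\|N(Y)-N(Y')\|\le\Big(\frac18+\frac19\cdot\frac98\Big)\|Y-Y'\|=\frac14\|Y-Y'\|.$$
Thus $N$ is $\frac12$-Lipschitz where it has been defined. Extend it to $\ell^2$ by Lemma 2.1(iii). Since $0$ lies in the closure of $\Sigma$, we have $N(0)=0$.

*Step 4: the choice of $\gamma$.* Let $X\in\Sigma_i$ and $s\in[\tau_{i+1},\tau_i]$. Since $\Phi X=X$, the point $X-\gamma\Phi X=(1-\gamma)X$ lies in $\Pi_i$ for $\gamma\in J_i$. By (2.9),
$$(X-E_\gamma X)^{(j)}=\begin{cases}f(\gamma)\,\nu_j/\nu_i,&j\le i,\\ \gamma(1-\gamma)w_j,&j>i,\end{cases}$$
where $f(\gamma)=\gamma\big((1-\gamma)X^{(i)}+\psi_i(\gamma)w_i\big)$. The continuous function $f$ is negative at the left end of $J_i$ and at least $w_i$ at the right end. Since $0<s\nu_i\le w_i$, there is $\gamma\in J_i$ with $f(\gamma)=s\nu_i$.

For this $\gamma$ and $j\le i$, the mapping $E_\gamma$ lowers the coordinate $X^{(j)}\le w_j$ by exactly $s\nu_j$. For $j>i$, it lowers the coordinate $X^{(j)}=w_j$ by at most $w_j=\tau_j\nu_j\le s\nu_j$. In both cases $T_0(s)$ restores the coordinate. ∎

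**Theorem 2.7.** *Let $s_k>0$ and $s_{k+1}-s_k\to0$. The parameters are reliable for all $\{\lambda_k\}\subset[a,b]$ and $\{\mu_k\}\subset[c,1]$ if and only if (C) holds.*

*If (C) fails, there are $\{\lambda_k\}\subset[a,b]$ and a problem in $\ell^2\times\mathbb R$ such that $\Omega_A$ and $\mathcal F$ are nonempty and at positive distance, while the run of (1.2) from $x_0=0$ is bounded for every $\{\mu_k\}\subset[c,1]$.*

*Proof.* *Sufficiency.* Let $\delta$ be as in (C), and suppose that a bounded run has $S\cap B=\emptyset$. The sets
$$K_n=\Omega_A\cap F(T(2^{-n}\delta))\cap B,\qquad n\ge1, \tag{2.10}$$
are bounded, closed, convex and decreasing. By continuity of orbits, their intersection is $S\cap B$. By weak compactness, some $K_n$ is empty. Put $h=2^{-n}\delta$.

By Lemma 2.4(ii), there is $\varepsilon>0$ such that
$$R(x_k)\ge2\varepsilon\quad\text{whenever }k\ge1/\varepsilon\text{ and }|s_k-h|\le\varepsilon .$$
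Indeed, otherwise some weak cluster point of $\{x_k\}$ would lie in $K_n$. By Lemma 2.4(i) and the positivity of the $s_k$, there is $\eta\in(0,h)$ such that $R(x_k)\le\varepsilon$ whenever $s_k\le\eta$.

Since $s_{k+1}-s_k\to0$, all but finitely many crossings $[m,m']$ of $(\eta,\delta)$ contain an index $k\ge1/\varepsilon$ with $|s_k-h|\le\varepsilon$. Every crossing also contains an index with $s_k\le\eta$. On such a crossing, $R(x_k)$ varies by at least $\varepsilon$. As $R$ is $3$-Lipschitz, the Cauchy–Schwarz inequality gives
$$\frac{\varepsilon^2}{9(m'-m)}\le\sum_{m\le k<m'}\|x_{k+1}-x_k\|^2 .$$
Summing and using (2.3), we obtain $\Gamma(\eta,\delta)<\infty$, contrary to (C).

*Necessity.* Suppose that (C) fails. We first show that
$$\lim_{\eta\to0}\Gamma(\eta,\delta)=0\quad\text{for every }\delta>0. \tag{2.11}$$
Choose $\eta_0<\delta$ with $\Gamma(\eta_0,\delta)<\infty$. For $\eta<\eta_0$, each crossing of $(\eta,\delta)$ contains a crossing of $(\eta_0,\delta)$ that shares its endpoint with $s_k\ge\delta$. This assignment is injective. Fix a crossing of $(\eta_0,\delta)$. As $\eta\to0$, the first index with $s_k\le\eta$ tends to infinity or ceases to exist. So the corresponding crossing of $(\eta,\delta)$, when there is one, has length tending to infinity. Dominated convergence gives (2.11).

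By (2.11), we can choose $\tau_1=1$ and $0<\tau_{i+1}\le\tau_i/20$ with $\Gamma(\tau_{i+1},\tau_i)\le1$. Apply Lemma 2.6 to these numbers with $\gamma_-=aL/4$ and $\gamma_+=bL/4$.

For each $i$, put $\phi_i(k)=1$ if $s_k\ge\tau_i$ and $\phi_i(k)=0$ if $s_k\le\tau_{i+1}$. Extend $\phi_i$ affinely between consecutive indices at which it is now defined. Extend it as a constant before the first such index and after the last one, if there is a last one. If there are no such indices, take $\phi_i=0$. Then $0\le\phi_i\le1$ and
$$\sum_k(\phi_i(k+1)-\phi_i(k))^2=\Gamma(\tau_{i+1},\tau_i)\le1 .$$
Hence the points $p_k=\sum_i\phi_i(k)w_ie_i$ satisfy
$$\|p_k\|\le\|w\|,\qquad\sum_k\|p_{k+1}-p_k\|^2\le\|w\|^2 .$$

If $\tau_{i+1}\le s_k\le\tau_i$, then $\phi_j(k)=0$ for $j<i$ and $\phi_j(k)=1$ for $j>i$, so $p_k\in\Sigma_i$. Lemma 2.6 gives $\gamma_k\in[\gamma_-,\gamma_+]$ with
$$T_0(s_k)E_{\gamma_k}p_k=p_k. \tag{2.12}$$
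If $s_k>\tau_1$, then $p_k=w\in\Sigma_1$, and we take the value of $\gamma$ corresponding to $s=\tau_1$. Then (2.12) holds again, because $T_0(s_k-\tau_1)w=w$.

For $0<\gamma\le1/4$, the mapping $I-\gamma\Phi$ is nonexpansive, and
$$E_\gamma=(1-\gamma+\gamma^2)I+\gamma^2N-\gamma N\circ(I-\gamma\Phi).$$
So $E_\gamma$ has Lipschitz constant at most $1-\frac12\gamma+\frac32\gamma^2\le1-\gamma/8$. By (2.12), the mappings $U_k=T_0(s_k)E_{\gamma_k}$ satisfy the hypotheses of Lemma 2.5 with $q=1-\gamma_-/8$.

Finally, take $x_0=0$, $\lambda_k=4\gamma_k/L\in[a,b]$, and
$$C=\ell^2\times[1,\infty),\qquad A(X,\xi)=\big(\tfrac L4\Phi X,\,0\big),\qquad T(s)(X,\xi)=(T_0(s)X,\xi).$$
The mapping $\Phi$ is $\frac12$-strongly monotone and $\frac32$-Lipschitz, and $\Phi0=0$. Thus $A$ is monotone and $L$-Lipschitz, and
$$\Omega_A=\{0\}\times[1,\infty),\qquad\mathcal F=\{w\}\times[1,\infty).$$
In (1.2) we have $T(s_k)t_k=(U_kX_k,\max\{\xi_k,1\})$. The run is bounded by Lemma 2.5. ∎

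When the step sizes have finite quadratic variation, a weaker condition on the times is decisive.

**Theorem 2.8.** *Let $s_k>0$ and $s_{k+1}-s_k\to0$.*

(i) *If (Q) holds, the parameters are reliable for every $\{\mu_k\}\subset[c,1]$ and every $\{\lambda_k\}\subset[a,b]$ with $\sum(\lambda_{k+1}-\lambda_k)^2<\infty$.*

(ii) *If (Q) fails, there is a problem in $\mathbb R^2$, with $A$ constant and with $\Omega_A$ and $\mathcal F$ nonempty and at distance $1$, whose run from $x_0=0$ is bounded for all $\{\lambda_k\}\subset[a,b]$ and $\{\mu_k\}\subset[c,1]$.*

*Proof.* (i) Consider a bounded run, and let $M$ bound all $\|AP_Cx_k\|$ and $\|Ay_k\|$. Then
$$\begin{aligned}\|y_{k+1}-y_k\|&\le2\|x_{k+1}-x_k\|+M|\lambda_{k+1}-\lambda_k|,\\
\|t_{k+1}-t_k\|&\le\|x_{k+1}-x_k\|+\|y_{k+1}-y_k\|+M|\lambda_{k+1}-\lambda_k|,\end{aligned}$$
so $\sum\|t_{k+1}-t_k\|^2<\infty$. The numbers $\varepsilon_k=\|T(s_{k+1})t_k-T(s_k)t_k\|$ satisfy
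$$\varepsilon_k\le\|t_k-t_{k+1}\|+\|T(s_{k+1})t_{k+1}-x_{k+1}\|+\|x_{k+1}-x_k\|+\|x_k-T(s_k)t_k\|.$$
Hence $\sum\varepsilon_k^2<\infty$ by (2.3). Put $h_k=|s_{k+1}-s_k|$ and $u_k=T(\min\{s_k,s_{k+1}\})t_k$. Then
$$\|T(h_k)u_k-u_k\|=\varepsilon_k,\qquad\|u_k-x_k\|\le\varepsilon_k+\|T(s_k)t_k-x_k\|\to0 .$$

By (Q), for each $n$ there are infinitely many $k$ with $s_k<1/n$ and $\varepsilon_k<h_k/n$. So there is a subsequence along which $s_k\to0$, $h_k>0$, $\varepsilon_k/h_k\to0$ and $x_k\rightharpoonup x$. Lemma 2.4 gives $x\in\Omega_A\cap B$.

We now apply Suzuki's subdivision argument [15] to the increments $h_k$. For $s>0$ and $n_k=\lfloor s/h_k\rfloor$, along the subsequence,
$$\|u_k-T(s)x\|\le n_k\varepsilon_k+\|u_k-x\|+\|x-T(s-n_kh_k)x\|=\|u_k-x\|+o(1).$$
By Lemma 2.1(i), $T(s)x=x$. Hence $x\in S\cap B$.

(ii) Let the sum in (Q) be finite for some $\delta>0$. Take
$$C=[0,1]\times[1,\infty),\qquad A\equiv(3/a,0),\qquad T(s)(X,\xi)=(\min\{X+2s/\delta,1\},\xi).$$
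Then $\Omega_A=\{0\}\times[1,\infty)$ and $\mathcal F=\{1\}\times[1,\infty)$. Method (1.2) has the form described in Lemma 2.5, with $G=\mathbb R$ and
$$U_kX=\min\{P_{[0,1]}(X-3\lambda_k/a)+2s_k/\delta,\ 1\}.$$
Put $p_k=\min\{2s_k/\delta,1\}$. If $X\le3$, then $U_kX=p_k$. If $X>3$, then $|U_kX-p_k|\le1\le\frac12|X-p_k|$.

We always have $|p_{k+1}-p_k|\le(2/\delta)|s_{k+1}-s_k|$. For large $k$, the inequality $s_k\ge\delta$ implies $p_k=p_{k+1}=1$. Hence $\sum(p_{k+1}-p_k)^2<\infty$, and Lemma 2.5 applies. ∎

**Remark 2.9.** In both counterexamples, $\|x_{k+1}-x_k\|$ and $\|x_k-z_k\|$ are square summable by (2.3), although there is no solution. It also follows that $X_k-p_k\to0$. Suppose that (1.1) holds, and decrease $\delta$ below $\limsup s_k$ in the planar example. Then the iterates return arbitrarily close to each of $\Omega_A$ and $\mathcal F$ infinitely often. A given run is unchanged if $C$ is cut off above $\max\{1,\sup_k\xi_k\}$, so the same behaviour occurs on a compact rectangle.

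The example in Theorem 2.7 is infinite-dimensional. We do not determine the exact condition for arbitrary step sizes when $H$ is restricted to finite dimension.

## 3. Applications

For a basic family of sequences satisfying (1.1), the two criteria give the same threshold.

**Theorem 3.1.** *Let $0<\theta<1$ and $s_k=\sin^2(k^\theta)+2^{-k}$. Then (1.1) holds. If $\theta\ge1/2$, the parameters are reliable for all $\{\lambda_k\}\subset[a,b]$ and $\{\mu_k\}\subset[c,1]$. If $\theta<1/2$, they are reliable for no such choice.*

*Proof.* The numbers $k^\theta$ tend to infinity with increments $O(k^{\theta-1})$. This gives (1.1) and $|s_{k+1}-s_k|=O(k^{\theta-1})$. For $\theta<1/2$, condition (Q) fails and Theorem 2.8(ii) applies.

Let $\theta\ge1/2$, and put $m_j=\lceil(j\pi)^{1/\theta}\rceil$ and $n_j=\lceil(j\pi+\pi/2)^{1/\theta}\rceil$. Then $s_{m_j}\to0$, $s_{n_j}\to1$, $n_j\le m_{j+1}$ and $n_j-m_j=O(j)$. For each $\eta\in(0,1/2)$ and all large $j$, the interval $[m_j,n_j]$ contains a crossing of $(\eta,1/2)$. Hence $\Gamma(\eta,1/2)=\infty$, and Theorem 2.7 applies. ∎

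In general the criteria differ, so the restriction on $\{\lambda_k\}$ in Theorem 2.8(i) cannot be omitted.

**Theorem 3.2.** *The sequence*
$$s_k=\sin^2(k^{1/3})+\frac{2+(-1)^k}{\sqrt{k+1}}$$
*satisfies (1.1). For any $\{\mu_k\}\subset[c,1]$, the parameters are reliable for every constant step size in $[a,b]$, but they are unreliable for some $\{\lambda_k\}\subset[a,b]$.*

*Proof.* Put $\sigma_k=\sin^2(k^{1/3})$. Then $s_k-\sigma_k\to0$ and $|\sigma_{k+1}-\sigma_k|=O(k^{-2/3})$. Thus (1.1) holds, and $(s_{k+1}-s_k)^2\ge1/k$ for large $k$.

Given $\delta>0$, take $\varepsilon\in(0,1)$ with $\varepsilon^2<\delta/2$. For large $j$, all indices with $j\pi\le k^{1/3}\le j\pi+\varepsilon$ satisfy $s_k<\delta$. Their number is of order $j^2$, and each contributes at least a constant times $j^{-3}$ to the sum in (Q). Hence (Q) holds.

On the other hand, let $0<\eta<\delta$. All but finitely many crossings $[m,n]$ of $(\eta,\delta)$ satisfy $|\sigma_n-\sigma_m|\ge(\delta-\eta)/2$, and therefore
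$$\frac{(\delta-\eta)^2}{4(n-m)}\le\sum_{m\le k<n}(\sigma_{k+1}-\sigma_k)^2 .$$
Summing gives $\Gamma(\eta,\delta)<\infty$, so (C) fails. The assertions follow from Theorems 2.7 and 2.8. ∎

The obstruction disappears if the last term of (2.5) is kept in the cut. Cuts containing a residual term are familiar from other hybrid methods; see, for example, [8].

**Theorem 3.3.** *Assume (1.1), and replace $H_k$ in (1.2) by*
$$H_k'=\{z\in H:\|z_k-z\|^2\le\|x_k-z\|^2-\mu_k\kappa\|x_k-y_k\|^2\}.$$
*Then one of (T1)–(T3) holds for every problem and all $\{\lambda_k\}\subset[a,b]$ and $\{\mu_k\}\subset[c,1]$.*

*Proof.* The set $H_k'$ is defined by one affine inequality, and $S\subset H_k'\subset H_k$ by (2.5). Hence Lemmas 2.3 and 2.4 remain valid. In a bounded run, $x_{k+1}\in H_k'$ gives
$$c\kappa\|x_k-y_k\|^2\le\|x_k-x_{k+1}\|^2\to0,$$
so $R(x_k)\to0$ along the whole sequence. Take $0<\delta<\limsup s_k$. By (1.1), each $2^{-n}\delta$ is a cluster point of $\{s_k\}$. By Lemma 2.4(ii), all the sets (2.10) are nonempty. Their intersection $S\cap B$ is then nonempty by weak compactness, and Lemma 2.3 completes the proof. ∎

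If $A=0$, the same argument applies to the unmodified method, because then $R(x_k)\le\|x_k-T(s_k)t_k\|\to0$ in a bounded run. Under (1.1), the need for (C) or (Q) therefore comes from composing the semigroup with the extragradient step.

## References

1. S. Atsushiba, *On the sequences by the hybrid type method and the existence of common fixed points of families of nonexpansive mappings* (in Japanese), RIMS Kôkyûroku **1643**.
2. H.H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition,* arXiv:1211.1639.
3. H.H. Bauschke and P.L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces,* Math. Oper. Res. **26** (2001), 248-264.
4. N. Buong, *Strong convergence of a method for variational inequality problems and fixed point problems of a nonexpansive semigroup in Hilbert spaces,* J. Appl. Math. & Informatics **29** (2011), 61-74.
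5. J.-P. Chancelier, *A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces,* arXiv:0909.3393.
6. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes,* Thèse, Université de Paris, 1968.
7. G.M. Korpelevich, *The extragradient method for finding saddle points and other problems,* Matecon **12** (1976), 747-756.
8. G. Marino and H.K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces,* J. Math. Anal. Appl. **329** (2007), 336-346.
9. G.J. Minty, *Monotone (nonlinear) operators in Hilbert space,* Duke Math. J. **29** (1962), 341-346.
10. N. Nadezhkina and W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings,* SIAM J. Optim. **16** (2006), 1230-1241.
11. K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups,* J. Math. Anal. Appl. **279** (2003), 372-379.
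12. Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings,* Bull. Amer. Math. Soc. **73** (1967), 591-597.
13. S. Saejung, *Strong convergence theorems for nonexpansive semigroups without Bochner integrals,* Fixed Point Theory Appl. **2008**, Article ID 745010.
14. M.V. Solodov and B.F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space,* Math. Program. **87** (2000), 189-202.
15. T. Suzuki, *On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces,* Proc. Amer. Math. Soc. **131** (2003), 2133-2136.
16. F.A. Valentine, *A Lipschitz condition preserving extension for a vector function,* Amer. J. Math. **67** (1945), 83-93.
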